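# Pretraining for Every Target: A Multi-Round Kiefer–Wolfowitz Theorem for Active Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active representation learning chooses the source tasks on which a shared representation is pretrained. For continuous task spaces, existing guarantees concern linear representations on a ball. We reduce active to passive learning for arbitrary representations.

Suppose a training procedure fits any given mixture of source tasks to average error $\eta$, and the tasks share $k$ features. We show that $L$ calls to it produce a $k$-dimensional representation with error at most $k^{1/L}\eta$ on every task, whatever the size or shape of the task space. The case $L=1$ is the Kiefer–Wolfowitz bound, and the factor $k^{1/L}$ is exactly optimal for every $L$. Thus $O(\log k)$ calls, made without seeing any target, match the guarantee of the best target-specific design for all targets at once, up to a constant.

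For convex task spaces, among others, we implement the reduction from samples. It uses $O(k\log k)$ training environments and a pilot sample whose size does not depend on the representation class. Lower bounds show that the dependence on $L$ and the cost of the pilot are both nearly unavoidable, even for learners that see target data.

## 1 Introduction

A representation trained on many related tasks can make a new task learnable from few examples. In robotics the tasks are environments, indexed by continuous quantities such as wind speed. There are infinitely many to choose from, and each is expensive to set up. The learner must therefore economize on samples, on environments and on rounds of retraining.

Passive guarantees are available for general nonlinear representations [4, 5, 6]. Active guarantees were first proved for finitely many tasks and linear representations [2, 3]. Chen, Huang, Du, Jamieson and Shi [1] introduced general task spaces and cast source selection as an optimal design problem.

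Their work leaves three questions. First, their template accepts any training procedure and any task space, but their analysis needs a bilinear model, Gaussian inputs and a ball. Second, their target-aware bound requires target data from known environments, and they ask whether this is necessary. Third, that bound exceeds the value of their design problem by factors involving rank and conditioning, and their algorithm needs spectral bounds in advance.

We approach all three through one problem: turning small *average* error on mixtures of our choice into small error on *every* source task. A single Kiefer–Wolfowitz design [7] does this at the cost of a factor $k$. For $T$ distributions, collaborative learning does it in $O(\log T)$ rounds [8], and $L$ rounds cost a factor $T^{\Theta(1/L)}$ [9]. See also [10, 11], and [12] for worst-task pretraining. But a net of a $k$-dimensional continuum can need $T=e^{\Omega(k)}$ points, so discretization brings the factor $k$ back. We show that the dimension can take the place of the cardinality.

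### 1.1 Summary of contributions

- We prove a multi-round Kiefer–Wolfowitz theorem: $L$ designs turn average error $\eta$ into uniform error $k^{1/L}\eta$, and no smaller factor is possible. No structure is imposed on the task space, the representation, or the dependence of tasks on their parameters. (Section 3)
- We implement the reduction from samples, around any passive learner. It needs no target data, task diversity or spectral bounds. The price is an additive term of order $\eta^{-2}$ that is independent of the representation class. (Section 4)
- For classes of log-cardinality $C$ on the ball, we show that the sample complexity of $L$-round learning is $k^{1/L}C/\eta$, up to factors polynomial in $L$, once $C$ is large. The lower bound covers all algorithms, including those with few-shot target data. We also show that an $\eta^{-2}$ term is needed to improve on passive sampling. (Section 4.3)

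## 2 Preliminary

**Tasks.** Source tasks are indexed by a set $\mathcal W$. A *design* is a finitely supported probability distribution on $\mathcal W$.

**Data generation.** A sample from task $w$ is a pair $(x,y)$ with
$$x\sim\mathcal P,\qquad y=f_w(x)+\xi,\qquad f_w=\langle\phi^*,b_w\rangle,$$
where $\xi\sim N(0,1)$ is independent noise. The distribution $\mathcal P$, the square-integrable map $\phi^*:\mathcal X\to\mathbb R^k$ and the heads $b_w\in\mathbb R^k$ are unknown. The set of heads is compact. A target is a function $\langle\phi^*,b\rangle$ with $b\sim\nu$, and $\Sigma_\nu=\mathbb E_\nu bb^\top$.

**Data collection protocol.** An *$L$-round learner* first draws a pilot sample, possibly adaptively. It then draws $L$ training batches. The tasks of each batch are fixed before any data in that batch are seen.

**Other notation.** Norms and distances of functions are in $L^2(\mathcal P)$. We write $rr^*$ for the operator $v\mapsto\langle r,v\rangle r$. The norms $\psi_2$ and $\psi_1$ are the sub-Gaussian and sub-exponential norms. The letter $c$ denotes positive absolute constants, and $\tilde O$ hides logarithms.

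### 2.1 Goals

**Excess risk.** Let $\operatorname{span}\hat\phi$ be the span of the coordinates of $\hat\phi$. Define
$$\mathrm{ER}(\hat\phi,\nu)=\mathbb E_{b\sim\nu}\operatorname{dist}^2(\langle\phi^*,b\rangle,\operatorname{span}\hat\phi),\qquad \operatorname{gap}(\hat\phi)=\sup_{w\in\mathcal W}\operatorname{dist}^2(f_w,\operatorname{span}\hat\phi).$$
The first is the part of the target risk caused by the representation. What remains is a $k$-dimensional regression on the target.

**The target-aware benchmark.** Let
$$\rho(\nu)=\inf\{t>0:\ \Sigma_\nu\preceq t\,\mathbb E_{w\sim q}b_wb_w^\top\text{ for some design }q\}.$$
This is the value of the design problem in [1, Eq. (2)], computed with the true heads. A learner that knew all the heads and trained to average error $\eta$ on the best design could guarantee $\mathrm{ER}\le\rho(\nu)\eta$.

**Lemma 2.1.** *If $\rho(\nu)<\infty$, then $\mathrm{ER}(\hat\phi,\nu)\le\rho(\nu)\operatorname{gap}(\hat\phi)$.*

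*Proof.* The squared distance from $\langle\phi^*,b\rangle$ to $\operatorname{span}\hat\phi$ equals $b^\top Mb$ for some $M\succeq0$. For feasible $(t,q)$, we have $\operatorname{Tr}(M\Sigma_\nu)\le t\,\mathbb E_q b_w^\top Mb_w\le t\operatorname{gap}(\hat\phi)$. ∎

**The number of tasks.** We count the distinct tasks in the training batches. Only these tasks need sample sizes that grow with the complexity of the representation.

## 3 A general framework

In this section $\{f_w\}$ is any compact subset of a Hilbert space whose span has dimension at most $k$. Inner products are treated as known. Section 4 estimates them.

An *$\eta$-oracle* takes a design $q$ and returns a finite-dimensional subspace $S$ with $\mathbb E_q\operatorname{dist}^2(f_w,S)\le\eta$. Subject to this condition, it may answer adversarially.

> **Algorithm 1 (multi-round design).** Set $P_0=I$. For $j=1,\dots,L$:
>
> 1. Form the residuals $r_w=P_{j-1}f_w$, and stop if they all vanish. Regard $X_j(q)=\mathbb E_q r_wr_w^*$ as an operator on their span.
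> 2. Choose $q_j$ to maximize $\det X_1(q)$ if $j=1$, and $\operatorname{Tr}X_j(q)^{1-1/j}$ if $j\ge2$.
> 3. Call the oracle on $q_j$ to get $S_j$. Let $P_j$ be the orthogonal projection onto $(S_1+\dots+S_j)^\perp$.
>
> Return the span of $\{(I-P)f_w\}$, where $P$ is the last projection. Its dimension is at most $k$.

The first round spreads its effort over all directions. As the exponent $1-1/j$ increases, the designs concentrate on the directions that earlier rounds missed.

**Theorem 3.1 (multi-round Kiefer–Wolfowitz).**

1. *For every such family, every $\eta$-oracle and every $L\ge1$,*
$$\sup_{w\in\mathcal W}\|P_Lf_w\|^2\le k^{1/L}\eta .$$
*The only property of the oracle used is $\mathbb E_{q_j}\|P_jf_w\|^2\le\eta$ for each $j$.*
2. *Suppose $k^{1/L}$ is an integer. There are a family and an $\eta$-oracle such that, after any $L$ adaptively chosen designs, some $f_w$ has squared distance $k^{1/L}\eta$ from $S_1+\dots+S_L$.*

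For $k\ge2$, taking $L=\lceil\ln k\rceil$ and applying Lemma 2.1 gives $\mathrm{ER}\le e\,\rho(\nu)\eta$ for all $\nu$ simultaneously.

**Solving the design problem.** Each round is a concave maximization, using $\log\det$ in the first. It has a closed form when $\mathcal W$ is the unit ball and $f_w$ is linear in $w$. Diagonalize the quadratic form $w\mapsto\|P_{j-1}f_w\|^2$. Then give each eigenvector with eigenvalue $\lambda_i>0$ a weight proportional to $\lambda_i^{j-1}$. Substitution shows that this design satisfies the optimality condition (A.1) below.

**Sparse designs.** On any task space, the oracle can be called on few tasks at the cost of replacing $\eta$ by $4\eta$.

**Lemma 3.2.** *For every design $q$, there is a design $\tilde q$ on at most $9(k+1)$ tasks with $X_j(q)\preceq4X_j(\tilde q)$.*

**Relation to classical design.** The individual criteria in Step 2 are matrix means. Their optimality conditions and their duality with enclosing ellipsoids are classical [13, 14]. To our knowledge, the schedule of exponents and the inequality linking successive rounds are new.

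## 4 A theoretical analysis with sampled data

### 4.1 Assumptions

**Assumption 4.1 (task parameters).** The set $\mathcal W\subset\mathbb R^d$ is compact and spans $\mathbb R^d$, with $d\ge k$. The heads are $b_w=Bw$ for an unknown matrix $B$, and $\|f_w\|_{\psi_2}\le2$ on $\mathcal W$.

A known nonlinear task feature map is absorbed into $\mathcal W$. Choose $u_1,\dots,u_d\in\mathcal W$ with the largest absolute determinant, and use them as the coordinate basis. Put $R=\max_{\mathcal W}\|w\|_2$. By Cramer's rule, $1\le R\le\sqrt d$. On the ball, $R=1$.

**Assumption 4.2 (observable task correlations).** Each $\langle f_{u_i},f_{u_{i'}}\rangle$ has an unbiased estimator that uses at most three source samples and has $\psi_1$-norm at most $\beta$, where $\beta\ge1$.

This holds in each of the following cases.

- *$\mathcal W$ is convex.* If $y_w$ denotes a label from task $w$, then
$$2y_{(u+v)/2}^2-\tfrac12y_u^2-\tfrac12y_v^2-1 \tag{1}$$
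has mean $\langle f_u,f_v\rangle$. Here $\beta=O(1)$, and the inputs are never examined.
- *$\mathcal W$ has nonempty interior.* Write $\frac12(uv^\top+vu^\top)=\sum_l a_lw_lw_l^\top$ with $w_l\in\mathcal W$. Draw $l$ with probability $|a_l|/\|a\|_1$, and return $\|a\|_1\operatorname{sign}(a_l)(y_{w_l}^2-1)$. Here $\beta$ depends only on $\mathcal W$.
- *$\mathcal W$ is arbitrary, and two tasks can be labeled at the same input with independent noise, as in a simulator.* The product of the labels works, with $\beta=O(1)$.

**Assumption 4.3 (passive learner).** Given a design $q$ on at most $9(k+1)$ tasks, the learner draws one batch of $n_{\rm pas}(\eta,\delta)$ samples from those tasks. It returns a predictor $h_w$ for each of them, with $\|h_w\|_{\psi_2}\le2$. With probability at least $1-\delta$, it achieves $\mathbb E_q\|h_w-f_w\|^2\le\eta$.

The learner's class need not contain $\phi^*$. Any approximation or optimization error is included in $\eta$.

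### 4.2 Algorithm

We estimate one growing Gram matrix and run Algorithm 1 exactly in the geometry it defines. This keeps estimation errors from compounding across rounds. Put
$$D=d+9(k+1)L,\qquad \lambda=\frac{\eta}{18R^2},\qquad m=\left\lceil\frac{c\beta^2(D+\ln(4/\delta))}{\lambda^2}\right\rceil .$$

> **Algorithm 2 (sampled version).**
>
> 1. Maintain a list of functions, initially $f_{u_1},\dots,f_{u_d}$. Estimate each inner product in the list once, by averaging $m$ fresh estimates. Add $\lambda I$ to the resulting symmetric matrix to obtain $\hat\Gamma$. Abort if $\hat\Gamma$ is ever not positive semidefinite.
> 2. Let $\Pi$ be the Euclidean projection onto the top $k$ eigenvectors of the initial $d\times d$ matrix $\hat\Gamma$.
> 3. Run Algorithm 1 on the coefficient vectors $\{\Pi w:w\in\mathcal W\}$, with inner product $\hat\Gamma$. In round $j$, sparsify $q_j$ by Lemma 3.2 and call the passive learner with failure probability $\delta/(4L)$. Append its predictors to the list, and let $S_j$ be the span of their coordinate vectors.
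> 4. Read each output vector as a linear combination of the predictors. Return a basis $\hat\phi$ of these functions.

For learned predictors $h,h'$, we estimate $\langle f_{u_i},h\rangle$ by $yh(x)$ on task $u_i$, and $\langle h,h'\rangle$ by $h(x)h'(x)$. The tasks used for estimation do not depend on the predictors. All estimation samples can therefore be drawn in the pilot and held until needed.

### 4.3 Results

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold, with $\eta\le1$ and $1\le L\le\log_2(2k)$. With probability at least $1-\delta$, Algorithm 2 returns a representation of dimension at most $k$ with $\operatorname{gap}(\hat\phi)\le30k^{1/L}\eta$. On this event,*
$$\mathrm{ER}(\hat\phi,\nu)\le30\,k^{1/L}\rho(\nu)\,\eta\qquad\text{for every target distribution }\nu .$$
*It uses $L\,n_{\rm pas}(\eta,\delta/(4L))$ training samples from at most $9(k+1)L$ tasks, no target data, and*
$$O\!\left(\beta^2R^4D^2\,(D+\log(1/\delta))\,\eta^{-2}\right)$$
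*pilot samples. On the unit ball, the preprocessing of Appendix B.3 reduces the pilot to $\tilde O(kd^2\eta^{-2})$.*

Taking $L=\lfloor\log_2(2k)\rfloor$ gives $k^{1/L}\le2$.

For a concrete case, suppose $(\phi^*,B)$ lies in a known class of at most $e^C$ models, all with $|f_w|\le1$. Least squares has $n_{\rm pas}=\lceil16(C+\ln(1/\delta))/\eta\rceil$ (Appendix B.4). On the ball, at constant confidence, $\operatorname{gap}(\hat\phi)\le\eta$ therefore costs
$$O\!\left(\frac{Lk^{1/L}C}{\eta}\right)+\tilde O\!\left(\frac{kd^2}{\eta^2}\right) \tag{2}$$
source samples. The next theorem addresses both terms.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal W$ be the unit ball of $\mathbb R^d$, let $K\ge k$, and suppose*
$$k\le d,\qquad 1\le L\le\log_2(2k),\qquad \eta\le\frac1{8k},\qquad C\ge\frac{L\ln(2dK)}{c_0}.$$
*The target is a single task, equal to an unknown source task. Call a learner successful on a class if, on every instance, it outputs a representation of dimension at most $K$ that has $\mathrm{ER}\le\eta$ with probability at least $1/2$. For each statement below, there is a class of at most $e^C$ models bounded by 1 for which it holds.*

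1. *Every successful $L$-round learner whose pilot has at most $c_0C/(L\eta)$ source and target samples needs at least*
$$\frac{c_0\,k^{1/L}C}{L^2\eta}$$
*training samples.*
2. *Every successful learner with at most $c_0C/\eta$ target samples, however adaptive, needs at least*
$$c_0\left(\frac C\eta+\min\left\{\frac{dC}{\eta},\frac{d^2}{\eta^2}\right\}\right)$$
*source samples.*

When $C\eta$ exceeds $kd^2$ by logarithmic factors, our pilot fits the allowance in Part 1. Then (2) is optimal among $L$-round learners up to $O(L^3)$. With $L\asymp\log(2k)$, it is within $O(\log(2k))$ of the optimum over all learners in Part 2. In this regime, few-shot target data can reduce the worst-case source cost by at most a logarithmic factor.

**Comparison with passive learning.** Let $\mathcal W$ be the ball and let $B$ have rank $k$. A design with second moment proportional to $B^+\Sigma_\nu B^{+\top}$ shows that
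$$\rho(\nu)\le\operatorname{Tr}\big((BB^\top)^{-1}\Sigma_\nu\big).$$
Uniform sampling of a basis has transfer factor $d\,\lambda_{\max}((BB^\top)^{-1}\Sigma_\nu)$. Our factor $\rho(\nu)$ is smaller by at least $d/k$, and by $d$ for a single target, regardless of conditioning.

**Comparison with previous active learning.** Consider the bilinear Gaussian model of [1], with input dimension $d_X$. Separate least squares fits, projected onto the parameter ball, give $n_{\rm pas}=\tilde O(kd_X/\eta)$. Excess risk $\varepsilon^2\le\rho$ then costs
$$\tilde O\big(kd_X\rho\,\varepsilon^{-2}+kd^2\rho^2\varepsilon^{-4}\big).$$
In the notation of [1], $\rho\le k^*\max_i\|W_i^*\|^2$, and their leading term is
$$kd_X(k^*)^2\min\{k^*,\kappa^2\}\max_i\|W_i^*\|^2\,\varepsilon^{-2}.$$
Our first term saves a factor $k^*\min\{k^*,\kappa^2\}$ without using target data. Our second term is free of $d_X$ but grows faster as $\varepsilon\to0$, so on a fixed linear instance their bound is eventually smaller. For general classes, Part 2 of Theorem 4.2 shows that avoiding this term costs the full passive factor $d$.

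**Number of training tasks.** With $L\asymp\log(2k)$, the learner trains in $O(k\log(2k))$ environments. This number does not depend on $d$, the accuracy or the number of targets.

## A Analysis of the general framework

### A.1 Proof of Theorem 3.1, Part 1

We enclose the residuals after round $j$ in an ellipsoid $T_j$, and show that $\operatorname{Tr}T_j^j\le k\eta^j$. If the algorithm stops early, there is nothing to prove.

The feasible operators $X_j(q)$ form the convex hull of a compact finite-dimensional set, so the maximizers exist. Write
$$X_j=X_j(q_j),\qquad Z_j=\operatorname{Tr}X_j^{1-1/j}.$$
In particular, $Z_1$ is the dimension of the span of the $f_w$, so $Z_1\le k$.

**Step 1: the optimality condition.** We claim that $X_j$ is invertible on the span of the residuals $r_w=P_{j-1}f_w$, and that
$$\langle r_w,X_j^{-1/j}r_w\rangle\le Z_j\qquad\text{for all }w. \tag{A.1}$$

Some feasible $Y$ satisfies $Y\succeq aI$ on that span, with $a>0$. This gives invertibility for $j=1$. For $j\ge2$, put $s=1-1/j\in(0,1)$. If $X_j$ were singular, then for small $t>0$,
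$$\operatorname{Tr}\big((1-t)X_j+tY\big)^s\ge(1-t)^sZ_j+(ta)^s>Z_j,$$
contradicting optimality.

Now differentiate the objective at $X_j$ in the feasible direction $r_wr_w^*-X_j$, using $\log\det$ when $j=1$. This gives $\operatorname{Tr}\big(X_j^{-1/j}(r_wr_w^*-X_j)\big)\le0$, which is (A.1).

**Step 2: the ellipsoid.** Extend $X_j$ by zero, and define
$$T_j=Z_j\,P_jX_j^{1/j}P_j .$$
Condition (A.1) says that $r_wr_w^*\preceq Z_jX_j^{1/j}$. Since $P_jP_{j-1}=P_j$,
$$(P_jf_w)(P_jf_w)^*\preceq T_j\qquad\text{for all }w. \tag{A.2}$$

**Step 3: the oracle controls its size.** Let $e_i$ be orthonormal eigenvectors of $T_j$ with eigenvalues $t_i>0$, spanning its range. They lie in the range of $P_j$. By Jensen's inequality for the convex function $t\mapsto t^j$,
$$\operatorname{Tr}T_j^j=Z_j^j\sum_i\langle e_i,X_j^{1/j}e_i\rangle^j\le Z_j^j\sum_i\langle e_i,X_je_i\rangle\le Z_j^j\,\mathbb E_{q_j}\|P_jf_w\|^2\le\eta Z_j^j. \tag{A.3}$$

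**Step 4: its size controls the next design.** By (A.2), the range of $X_{j+1}$ lies in that of $T_j$, and $\operatorname{Tr}(T_j^+X_{j+1})\le1$. Writing $y_i=\langle e_i,X_{j+1}e_i\rangle$, this says $\sum_iy_i/t_i\le1$.

Put $s=j/(j+1)$. Jensen's inequality for the concave function $t\mapsto t^s$, followed by Hölder's inequality, gives
$$Z_{j+1}\le\sum_iy_i^s=\sum_i\Big(\frac{y_i}{t_i}\Big)^st_i^s\le\Big(\sum_i\frac{y_i}{t_i}\Big)^s\Big(\sum_it_i^j\Big)^{1/(j+1)} .$$
Therefore
$$Z_{j+1}^{j+1}\le\operatorname{Tr}T_j^j. \tag{A.4}$$

**Conclusion.** Starting from $Z_1\le k$, alternate (A.3) and (A.4) to obtain $\operatorname{Tr}T_L^L\le k\eta^L$. By (A.2),
$$\|P_Lf_w\|^2\le\|T_L\|\le(\operatorname{Tr}T_L^L)^{1/L}\le k^{1/L}\eta. \qquad∎$$

### A.2 Proof of Theorem 3.1, Part 2

Let $a=k^{1/L}$, and let $f_w=\sqrt{a\eta}\,w$ for $w$ in the unit ball of $\mathbb R^k$. The oracle maintains subspaces $\mathbb R^k=V_0\supseteq V_1\supseteq\cdots$ with $\dim V_j=a^{L-j}$.

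Given $q_j$, it compresses $\mathbb E_{q_j}ww^\top$ to $V_{j-1}$. This operator has trace at most 1. It lets $V_j$ be the span of the eigenvectors for the $a^{L-j}$ smallest eigenvalues, whose sum is at most $1/a$. It returns $S_j=V_j^\perp$, which has average error at most $\eta$.

The returned spaces sum to $V_L^\perp$. For a unit vector $w\in V_L$, the squared distance from $f_w$ to this sum is $a\eta$. ∎

### A.3 Proof of Lemma 3.2

We use the following case of [15]. For any finite family $v_i\in\mathbb R^n$, there are weights $s_i\ge0$, at most $9n$ of them nonzero, with
$$\sum v_iv_i^\top\preceq\sum s_iv_iv_i^\top\preceq4\sum v_iv_i^\top .$$
Apply it to $v_w=\sqrt{q(w)}\,(r_w,1)$, with $n\le k+1$. The last diagonal entry gives $1\le\sum s_wq(w)\le4$. The leading block gives $X_j(q)\preceq\sum s_wq(w)r_wr_w^*$. Take $\tilde q(w)$ proportional to $s_wq(w)$. ∎

## B Analysis of the sampled algorithm

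### B.1 Matrix concentration

**Lemma B.1.** *Suppose each entry of $\Delta$ is an average of $m$ random variables. Suppose all these variables, in a fixed order, are martingale differences with conditional $\psi_1$-norm at most $\beta$. For symmetric $\Delta$, assume this only on and above the diagonal. Let $U,U'$ be fixed matrices, each with at most $p$ orthonormal columns. If $m\ge p+t$, then with probability at least $1-e^{-t}$,*
$$\|U^\top\Delta U'\|\le c\beta\sqrt{(p+t)/m}.$$

*Proof.* For fixed unit vectors $u,v$, the quantity $u^\top\Delta v$ is a weighted sum of the differences. The weights have squared sum $O(1/m)$ and maximum $O(1/m)$. Iterating the conditional moment generating function bound gives Bernstein's inequality:
$$\Pr\Big\{|u^\top\Delta v|>c\beta\big(\sqrt{s/m}+s/m\big)\Big\}\le2e^{-s}.$$
Take $1/4$-nets of the unit spheres of the two column spaces, each of size at most $9^p$. The operator norm is at most twice the maximum over the nets. A union bound with $s=t+2p\ln9+\ln2$ finishes the proof. ∎

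### B.2 Proof of Theorem 4.1 for general task spaces

Let $\Gamma$ be the true Gram matrix of the list, which has at most $D$ members. Each estimate uses samples that have not been examined before. Its error is therefore conditionally centered, with $\psi_1$-norm $O(\beta)$. Set the errors of unused entries to zero, including those after an abort.

By Lemma B.1, the error matrix has norm at most $\lambda$ with probability at least $1-\delta/4$. On this event the algorithm never aborts, and
$$\Gamma\preceq\hat\Gamma\preceq\Gamma+2\lambda I .$$
All passive calls succeed with probability at least $1-\delta/4$. We work on both events.

For a coefficient vector $a$, let $F_a$ be the corresponding combination of listed functions, and put $|a|^2=a^\top\hat\Gamma a$. After quotienting out null vectors, $|\cdot|$ is a Hilbert norm, and
$$\|F_a\|\le|a|\le\|F_a\|+\sqrt{2\lambda}\,\|a\|_2. \tag{B.1}$$
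Entries of $\hat\Gamma$ are never revised. The computation in each round thus agrees with Algorithm 1 in this single final Hilbert space.

The initial block of $\Gamma$ has rank at most $k$. The $(k+1)$st eigenvalue of the initial block of $\hat\Gamma$, if there is one, is therefore at most $2\lambda$. It follows that
$$|w-\Pi w|\le\sqrt{2\lambda}\,R=\sqrt\eta/3. \tag{B.2}$$

Let $e$ be the coordinate vector of a predictor $h_w$. By (B.1) and (B.2),
$$|\Pi w-e|\le\|f_w-h_w\|+\sqrt{2\lambda}\,(2R+1)\le\|f_w-h_w\|+\sqrt\eta .$$
So $S_j$ has average squared error at most $4\eta$ under the sparse design. By Lemma 3.2,
$$\mathbb E_{q_j}|P_j\Pi w|^2=\operatorname{Tr}\big(P_jX_j(q_j)P_j\big)\le4\operatorname{Tr}\big(P_jX_j(\tilde q_j)P_j\big)\le16\eta .$$

The family $\{\Pi w\}$ spans at most $k$ dimensions. Let $a_w$ be the $\hat\Gamma$-orthogonal projection of $\Pi w$ onto the sum of the $S_j$. Theorem 3.1 gives $|\Pi w-a_w|^2\le16k^{1/L}\eta$. Using (B.1) and (B.2) again,
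$$\|f_w-F_{a_w}\|^2\le\Big(4\sqrt{k^{1/L}\eta}+\sqrt\eta/3\Big)^2\le19k^{1/L}\eta .$$

Each $F_{a_w}$ is a known combination of predictors and depends linearly on $\Pi w$. These functions span at most $k$ dimensions. The pilot uses at most $3D^2m$ samples, and Lemma 2.1 gives the bound for all targets. ∎

### B.3 A smaller pilot on the ball

We first discard the irrelevant directions with a noisy block power method [17, 18]. The argument below needs no eigenvalue gap.

**Lemma B.2.** *On the unit ball, $\tilde O(kd^2/\eta^2)$ samples suffice to find, with probability at least $1-\delta$, a subspace $V$ of dimension $\tilde O(k)$ such that $\|f_z\|^2\le\eta$ for all unit $z\perp V$.*

*Proof.* Define $G\succeq0$ by $u^\top Gv=\langle f_u,f_v\rangle$. Let $U$ be an orthonormal basis of its range, which has dimension at most $k$. Write $z^\circ$ for the projection of $z$ onto $\ker G$. Put
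$$p=\lceil c(k+\ln(1/\delta))\rceil,\qquad J=1+\lceil\log_2(6\sqrt d)\rceil,\qquad \gamma=\eta/5 .$$
If $d\le(J+1)p$, return $\mathbb R^d$.

Otherwise let $V_0$ be the range of a standard Gaussian matrix $\Omega\in\mathbb R^{d\times p}$. The singular values of an $n\times r$ Gaussian matrix, $n\ge r$, lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [16]. So with probability at least $1-\delta/2$, we have $\|\Omega\|\le3\sqrt d$ and $\sigma_{\min}(\Omega^\top U)\ge\sqrt p/2$. Every $z\perp V_0$ satisfies $\Omega^\top UU^\top z=-\Omega^\top z^\circ$, and hence
$$\|U^\top z\|\le6\sqrt{d/p}\,\|z^\circ\|. \tag{B.3}$$

For $s=1,\dots,J$, let $O_s$ be an orthonormal basis of $V_{s-1}$. Estimate each entry of $GO_s$ by $m'$ repetitions of (1), obtaining $Y_s=GO_s+\Delta_s$. Set $V_s=V_0+\operatorname{range}Y_s$, so that $\dim V_s\le(s+1)p$. Return $V=V_J$.

By Lemma B.1, with probability at least $1-\delta/2$, every $s$ satisfies $\|\Delta_s\|\le c\sqrt{d/m'}$ and $\|U^\top\Delta_s\|\le c\sqrt{Jp/m'}$. For a suitable $m'=O(Jd/\eta^2)$, these bounds and (B.3) give
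$$\|\Delta_s^\top z\|\le\gamma\|z^\circ\|\qquad\text{for all }z\perp V_0. \tag{B.4}$$
The total number of samples is $O(J^3pd^2/\eta^2)$.

Fix a unit vector $z_J\perp V_J$, and define backwards
$$z_{s-1}=(Gz_s+O_s\Delta_s^\top z_s)/\gamma .$$
If $z_s\perp V_s$, then $O_s^\top z_{s-1}=Y_s^\top z_s/\gamma=0$. Thus $z_s\perp V_s\supseteq V_0$ for all $s$. By (B.4),
$$\|z_{s-1}^\circ\|\le\|z_s^\circ\|\le1,\qquad \|Gz_s/\gamma-z_{s-1}\|\le1 .$$

Let $Q$ project onto the eigenspaces of $G$ with eigenvalue at least $2\gamma$. Then
$$2\|Qz_s\|\le\|QGz_s\|/\gamma\le\|Qz_{s-1}\|+1 .$$
By (B.3), $\|Qz_0\|\le6\sqrt d$. The choice of $J$ gives $\|Qz_{J-1}\|\le2$, and so $\|QGz_J\|\le3\gamma$. Also $\|(I-Q)Gz_J\|\le2\gamma$. Hence $z_J^\top Gz_J\le5\gamma=\eta$. ∎

Apply the lemma with failure probability $\delta/2$, and run Algorithm 2 on the unit ball of $V$. There $R=1$, $\beta=O(1)$ and $D=\tilde O(k)$, so the remaining pilot cost is $\tilde O(k^3/\eta^2)$. Splitting each $w$ along $V$ and $V^\perp$ gives
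$$\operatorname{gap}(\hat\phi)\le\big(\sqrt{19k^{1/L}\eta}+\sqrt\eta\big)^2\le30k^{1/L}\eta .$$
This completes the proof of Theorem 4.1. ∎

### B.4 Least squares over a finite class

Draw $n$ samples with $w\sim q$. For a candidate model, let $g$ be its prediction minus the true one, so $|g|\le2$. Its excess loss on one sample is $g^2-2g\xi$, and
$$\mathbb E e^{-(g^2-2g\xi)/4}=\mathbb Ee^{-g^2/8}\le e^{-\mathbb Eg^2/16}.$$
A candidate with $\mathbb Eg^2>\eta$ therefore fits at least as well as the truth with probability at most $e^{-n\eta/16}$. A union bound gives the stated $n_{\rm pas}$.

## C Lower bounds

The first construction adapts the layered instances of [9]. The second is a continuous regression analogue of the testing cost found in [11]. Its factor $d^2$ is familiar from bandit phase retrieval [19].

### C.1 Hiding features

Partition a set of feature coordinates into $h$ levels. For each level $\ell$, the input contains $N$ blocks $x^{\ell,1},\dots,x^{\ell,N}$ of independent uniform signs. Given a key $\mathbf j\in[N]^h$, the map $\phi_{\mathbf j}$ reads the coordinates of level $\ell$ from block $x^{\ell,j_\ell}$.

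Consider an adaptive experiment of bounded length with labels
$$y_t=g_t+\langle\mu_t,\phi_{\mathbf j}(x_t)\rangle+\xi_t .$$
The vector $\mu_t$ is determined by the past, and $\|\mu_t\|^2\le1/4$. The term $g_t$ depends only on the past and on further input coordinates independent of these blocks. The transcript includes the learner's random seed.

Let $\mathbb P$ be the law with a uniform key. Let $\mathbb Q$ be the law when $\phi_{\mathbf j}(x_t)$ is replaced in each label by fresh unobserved signs. Put $\tau=\frac14\ln N$ and $\mathcal A=\{\sum_t\|\mu_t\|^2\le\tau\}$.

**Lemma C.1.**

1. *Every transcript event $\mathcal B\subseteq\mathcal A$ satisfies $|\mathbb P(\mathcal B)-\mathbb Q(\mathcal B)|\le\sqrt h\,N^{-1/4}$.*
2. *Fix a feature coordinate $u$, and let $S$ be a space of dimension at most $K$ determined by the transcript. Then*
$$\mathbb P\big(\mathcal A\text{ and }\operatorname{dist}^2((\phi_{\mathbf j})_u,S)\le\tfrac12\big)\le\sqrt{2K}\,N^{-1/4}.$$

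*Proof.* Condition on the past. Write $z=y_t-g_t$ and $F=\langle\mu_t,\phi_{\mathbf j}(x_t)\rangle$, and let $\varphi$ be the standard normal density. Under $\mathbb Q$, the variable $z$ is independent of the blocks. By Jensen's inequality, its density satisfies
$$p(z)=\mathbb E_F\varphi(z-F)\ge\varphi(z)e^{-\|\mu_t\|^2/2}.$$
The one-step likelihood ratio $\varphi(z-F)/p(z)$ therefore has second moment at most
$$e^{\|\mu_t\|^2/2}\,\mathbb Ee^{F^2}\le e^{\|\mu_t\|^2/2}(1-2\|\mu_t\|^2)^{-1/2}\le e^{2\|\mu_t\|^2}.$$
If two keys differ at every level, their one-step ratios are independent given $z$, and each has mean 1.

Let $\Lambda_{\mathbf j}$ be the product of the ratios over the times $t$ with $\sum_{s\le t}\|\mu_s\|^2\le\tau$. This condition is determined before observation $t$. Hence $\mathbb E_{\mathbb Q}\Lambda_{\mathbf j}=1$ and $\mathbb E_{\mathbb Q}\Lambda_{\mathbf j}^2\le\sqrt N$. Also $\mathbb E_{\mathbb Q}\Lambda_{\mathbf j}\Lambda_{\mathbf j'}=1$ for keys that differ at every level. On $\mathcal A$, the product $\Lambda_{\mathbf j}$ is the full likelihood ratio.

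Two uniform keys agree somewhere with probability at most $h/N$. The average of $\Lambda_{\mathbf j}$ over keys thus has variance at most $hN^{-1/2}$, which proves Part 1.

For Part 2, the $N$ possible values of $(\phi_{\mathbf j})_u$ are orthonormal functions. Their squared projections onto $S$ sum to at most $K$, so at most $2K$ of them are within squared distance $1/2$ of $S$. Under $\mathbb Q$ the key is independent of $S$. By Cauchy–Schwarz, the probability is at most $(\sqrt N\cdot2K/N)^{1/2}$. ∎

Below, $\theta=2\eta$ and $N=\lfloor e^{C/(2L+2)}\rfloor$, so $\tau\asymp C/L$. For small enough $c_0$, both $L\sqrt{L+1}\,N^{-1/4}$ and $\sqrt{2K}\,N^{-1/4}$ are less than $1/16$.

### C.2 Proof of Theorem 4.2, Part 1

Let $a=\lfloor k^{1/L}\rfloor$. Identify $a^L$ coordinates of $\mathbb R^d$ with the leaves of an $a$-ary tree of depth $L$. Draw a uniform leaf $u$, and let $I_i$ be the set of leaves below its ancestor at depth $i$.

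The levels are $I_\ell\setminus I_{\ell+1}$ for $0\le\ell\le L$, where $I_{L+1}=\varnothing$. Every input block has one sign for each leaf, so the input distribution does not depend on $u$. Draw a uniform key and set
$$f_w=\sqrt\theta\sum_{v\in I_0}w_v\,(\phi_{\mathbf j})_v .$$
The target is $f_{e_u}$. There are at most $kN^{L+1}\le e^C$ models, all bounded by $\sqrt{k\theta}\le1$.

Let the learner have a training budget of $n$ samples. Define
$$\mathcal A_i=\Big\{\theta\sum_{t\text{ in batches }1,\dots,i}\ \sum_{v\in I_i}w_{t,v}^2\le\tau/2\Big\},$$
so that $\mathcal A_0$ always holds.

Fix $i$, and condition on $u$ and on $j_0,\dots,j_{i-1}$. Apply Lemma C.1 to the levels $i,\dots,L$ and to the experiment through batch $i$. For small $c_0$, the pilot contributes at most $\tau/2$ to $\sum\|\mu_t\|^2$. Hence $\mathcal A_i$ implies the event $\mathcal A$ of the lemma. Let $\mathbb Q_i$ be the law with fresh signs on $I_i$, averaged over the conditioning.

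Under $\mathbb Q_i$, the transcript through batch $i$ is independent of $u$ given $I_i$. This includes the target labels, which are $\pm\sqrt\theta$ plus noise and are independent of the inputs. For $i<L$, the transcript determines the queries of batch $i+1$, while $I_{i+1}$ remains uniform among the $a$ parts of $I_i$. Markov's inequality and Part 1 of the lemma give
$$\mathbb P(\mathcal A_i\setminus\mathcal A_{i+1})\le\frac{2n\theta}{a\tau}+\sqrt{L+1}\,N^{-1/4}.$$

Suppose $n\le a\tau/(8L\theta)$. Summing over $i<L$ gives $\mathbb P(\mathcal A_L^c)<1/4+1/16$.

The event $\mathrm{ER}\le\eta$ means that $(\phi_{\mathbf j})_u$ is within squared distance $1/2$ of the output. By Part 2 of the lemma with $i=L$, this event and $\mathcal A_L$ occur together with probability less than $1/16$. The average success probability is then below $1/2$. A successful learner thus needs
$$n>\frac{a\tau}{8L\theta}\ge \frac{c_0k^{1/L}C}{L^2\eta}. \qquad∎$$

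### C.3 Proof of Theorem 4.2, Part 2

Take $L=1$ in the definition of $N$. Use one level containing one feature, so that $\phi_j(x)=x^j$. Draw $v\in\{\pm d^{-1/2}\}^d$ with four-wise independent uniform signs. The standard construction from cubic polynomials over a binary field has support size at most $(2d)^4$.

Set $f_w=\sqrt\theta\,\langle v,w\rangle x^j$, and let the target be $f_v$. There are at most $(2d)^4N\le e^C$ models. For $\|w\|\le1$,
$$\mathbb E\langle v,w\rangle^2\le1/d,\qquad\mathbb E\langle v,w\rangle^4\le3/d^2 .$$

Let $\mathcal B=\{\theta\sum_t\langle v,w_t\rangle^2\le\tau/2\}$, where the sum runs over the $n$ source queries. The target samples contribute at most $\tau/2$, so $\mathcal B\subseteq\mathcal A$. Let $\mathbb Q_v$ be the law with fresh signs. If $\mathbb E_v\mathbb Q_v(\mathcal B)\ge3/4$, both parts of Lemma C.1 bound the success probability by $1/4+1/16+1/16<1/2$. It therefore suffices to establish this inequality.

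If $n\le\tau/(2\theta)$, the event $\mathcal B$ always holds. This gives the term $C/\eta$.

For the other term, let $\mathbb Q_0$ agree with $\mathbb Q_v$ on target samples and return pure noise as source labels. This law does not depend on $v$. By Markov's inequality,
$$\mathbb E_v\mathbb Q_0(\mathcal B^c)\le\frac{2n\theta}{d\tau}.$$
Since $\ln\cosh z\ge z^2/2-z^4/12$,
$$\mathrm{KL}\Big(N(0,1)\,\Big\|\,\tfrac12N(\mu,1)+\tfrac12N(-\mu,1)\Big)=\frac{\mu^2}2-\mathbb E\ln\cosh(\mu\xi)\le\frac{\mu^4}4 .$$
The chain rule gives $\mathbb E_v\mathrm{KL}(\mathbb Q_0\|\mathbb Q_v)\le3n\theta^2/(4d^2)$. By Pinsker's and Jensen's inequalities,
$$\mathbb E_v\mathbb Q_v(\mathcal B^c)\le\frac{2n\theta}{d\tau}+\sqrt{\frac{3n\theta^2}{8d^2}} .$$
This is at most $1/4$ when $n\le c\min\{dC/\eta,\,d^2/\eta^2\}$. The larger of the two lower bounds is at least half their sum, which proves the claim. ∎

## D Limitations

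- **The pilot.** On the ball, our bound $\tilde O(kd^2/\eta^2)$ exceeds the corresponding lower bound by a factor $k$ and logarithms. The pilot dominates the total cost when $C\eta$ is small, and it visits more tasks than training does.
- **Task correlations.** Theorem 3.1 holds for every task space, but its sampled form needs Assumption 4.2. For sets lying on a quadric, such as one-hot tasks, we verify that assumption only when two tasks can be labeled at the same input.
- **The model.** All tasks share one input distribution, and estimator (1) uses their common noise variance.
- **Computation.** The design step is explicit on a ball. We make no running-time claim for general task spaces.
- **The value of target data.** Theorem 4.2 is a worst-case statement. Target data can still help for particular classes and instances.
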